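# The Price of Symmetry in Logistic Ranking: A Parity Law for Sorting Models with Concave Log-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon's QuickSort model builds a random ranking of $n$ items from $O(n\log n)$ noisy comparisons in expectation. It has logistic pair probabilities and treats the two ends of the list symmetrically, but it is awkward to fit to whole rankings. The Plackett-Luce model has the same pair probabilities and a concave log-likelihood, but it is asymmetric.

We determine when these virtues can be combined. We consider label-invariant models with logistic pair probabilities that are generated exactly, for all real scores, from Bradley-Terry comparisons. Each moment of the number of comparisons is assumed to be bounded uniformly in the scores. In this class, a symmetric model with concave log-likelihood exists **if and only if $n$ is even**. For even $n$, the least possible expected number of comparisons, in the worst case over scores, is $\Theta(n^2)$.

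The reason is a structure theorem. Every model in the class with concave log-likelihood hides a binary tree, which dictates where large upsets take place. Every binary tree occurs, in a family of models extending Plackett-Luce. The tree and the parity law persist if generation from comparisons is replaced by log-supermodularity of the likelihood.

## 1 Introduction

A statistical model of ranking has to describe how a list is produced, and it has to be fitted to the lists that are observed. Comparisons of pairs are natural building blocks for the first task. For the second, one wants a real score for each item and a log-likelihood that is concave in the scores.

Ailon [2] connected comparisons with scores through two axioms, *pairwise stability* and the *pivot condition*. Together they say that the probability of ranking $u$ before $v$ is the logistic function of a score difference, whatever other items are present. He showed that QuickSort with noisy comparisons satisfies both. His model is also *symmetric*: reversing the output has the same effect as negating the scores. The classical Plackett-Luce model satisfies the axioms too, but it is not symmetric.

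That paper ends with a trade-off. Whole rankings can be fitted under Plackett-Luce by convex optimization, while under QuickSort the unobserved pivots get in the way. One might expect a better sorting procedure to remove the difficulty.

We show that the trade-off is inherent. We allow any adaptive randomized procedure, including one that repeats comparisons, provided that the number of comparisons has moments bounded uniformly in the scores. This covers every procedure with a finite worst-case bound. Suppose that, for all real scores, the output is label-invariant and symmetric, satisfies Ailon's axioms, and has a concave log-likelihood. Then $n$ must be even, and the procedure needs at least $n^2/4$ expected comparisons in the worst case. Conversely, for every even $n$ we construct such a procedure with $O(n^2)$ expected comparisons (Theorem 5.2).

Three items with widely separated scores $s_1>s_2>s_3$ illustrate the mechanism. Condition on the rare event that item 3 precedes item 1. Plackett-Luce then almost always outputs $(3,1,2)$, and its mirror image outputs $(2,3,1)$. We prove that every model in our class with a concave log-likelihood must commit to one of these two outcomes. It can neither mix them nor choose $(3,2,1)$.

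For $n$ items these commitments fit together into a binary tree on the positions (Theorem 3.1). In a symmetric model the root must cut the list exactly in half. This forces $n$ to be even, and it is also the source of the quadratic cost.

## 2 Symmetry and Concavity in Context

Label invariance and reversibility are among the standard properties by which Critchlow, Fligner and Verducci [9] classify ranking models. The following lines of work are closest to ours.

**The Plackett-Luce model.** This model [17, 22] repeatedly selects a winner among the remaining items, choosing $u$ with probability proportional to $e^{s_u}$. It differs from its bottom-up version [6, 17, 19]. Ragain and Ugander [24] found similar failures of reversibility for richer models of repeated selection. Those results concern specific ways of decomposing a ranking into choices. We assume no such decomposition.

**Thurstonian models.** Here one sorts the scores after adding independent noise. Gumbel noise gives Plackett-Luce [27]. Log-concave noise gives a concave log-likelihood by Prékopa's theorem [23], as observed by Azari Soufiani, Parkes and Xia [5]. We do not assume a representation by additive noise, or any consistency between sets of different sizes beyond their pair probabilities.

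**Models generated by comparisons.** Mallows [18], building on Bradley and Terry [7], conditions a random round robin on being transitive. This model is not pairwise stable. The QuickSort model [2] is, and Ailon [3] later used this property for online ranking. Fotakis, Kalavasis and Tzamos [11] study exact sampling of a single item from comparisons.

**Recursive models.** Our construction draws subsets by conditional Poisson sampling [13, 8]. Truyen, Phung and Venkatesh [26] rank by successive choices of subsets. Binary trees also appear in hierarchical riffle models [14] and recursive inversion models [20], where a tree on the items is a modeling assumption. Our tree lives on the positions, and its existence is a conclusion. We know of no earlier version of this conclusion, or of the parity law and lower bound that follow from it.

## 3 An Axiomatic Derivation of a Hidden Tree

Let $[l]=\{1,\dots,l\}$, with $[0]=\emptyset$, and call these sets *prefixes*. A ranking is a permutation $\pi$ of $[n]$, where $\pi(u)$ is the position of item $u$. We write $u\prec v$ when $\pi(u)<\pi(v)$. Let $\sigma(x)=1/(1+e^{-x})$, let $\mathbf 1_S$ be the indicator vector of $S$, and let $\mathbf 1=\mathbf 1_{[n]}$.

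When all pair probabilities lie in $(0,1)$, Ailon's two axioms amount to equation (1) below holding on every set of items [2, Lemma 3.1]. They impose no other relation between different sets, so we may fix $n\ge2$.

**Definition 3.1** *A* logistic model *is a family $(P_s)_{s\in\mathbb R^n}$ of distributions on rankings of the form $P_s(\pi)=f(s_{\pi^{-1}(1)},\dots,s_{\pi^{-1}(n)})$, where $f>0$ is unchanged by adding a constant to all its arguments, such that*
$$P_s[u\prec v]=\sigma(s_u-s_v)\qquad\text{for all } s \text{ and all } u\ne v. \tag{1}$$
*The model is* concave *if $\log f$ is concave. It is* symmetric *if $f(x_1,\dots,x_n)=f(-x_n,\dots,-x_1)$. It is* log-supermodular *if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, where $\vee,\wedge$ are coordinatewise maximum and minimum.*

The use of a single function $f$ expresses label invariance: items matter only through their scores. The arguments of $f$ are indexed by positions.

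**Definition 3.2** *A* sorting procedure *is a randomized algorithm that is not given $s$, but may adaptively compare pairs of items. In each comparison of $u$ with $v$, independently of the past, $u$ wins with probability $\sigma(s_u-s_v)$. We require the number $N$ of comparisons to satisfy $\sup_s \mathbb E_s N^r<\infty$ for every $r\ge 1$. The procedure* generates *a model if its output has law $P_s$ for every $s$.*

The moment bounds may depend arbitrarily on $n$ and $r$.

We study a concave model through the rates at which its probabilities decay. The function $\varphi=-\log f$ is convex and nonnegative. Its recession function
$$I(x)=\lim_{t\to\infty}\varphi(tx)/t\in[0,\infty]$$
is convex and positively homogeneous, hence subadditive, and it satisfies
$$f(y+x)\ge e^{-I(x)}f(y)\qquad\text{for all }x,y \tag{2}$$
(see [25, Theorem 8.5]). Adding a multiple of $\mathbf 1$ to $x$ does not change $I(x)$. For a set $S$ of positions, put $\rho(S)=I(\mathbf 1_S)$.

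A chain $S_1\subset\dots\subset S_{n-1}$ with $|S_l|=l$ defines a *chamber*, consisting of the vectors $\gamma\mathbf 1+\sum_l g_l\mathbf 1_{S_l}$ with $\gamma\in\mathbb R$ and all $g_l\ge0$. Thus a chamber fixes the order of the coordinates, and the $g_l$ are the gaps between them.

**Definition 3.3** *A concave logistic model is* tame *if on every chamber*
$$I\Big(\gamma\mathbf 1+\sum_l g_l\mathbf 1_{S_l}\Big)=\sum_l g_l\,\rho(S_l),\qquad\text{with } 0\cdot\infty=0 .$$

**Lemma 3.1** *A concave logistic model is tame if it is generated by a sorting procedure, or if it is log-supermodular.*[^1]

**Proof** Suppose that a sorting procedure generates the model. Let $\tau$ range over the finite sequences of (winner, loser) pairs after which the procedure can stop and output the identity ranking. Then
$$f(x)=\sum_\tau w_\tau\prod_{(a,b)\in\tau}\sigma(x_a-x_b),$$
where the weights $w_\tau>0$ come from the internal randomness and do not depend on $x$. Put
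$$C_\tau(x)=\sum_{(a,b)\in\tau}(x_b-x_a)_+,\qquad C(x)=\inf_\tau C_\tau(x).$$
Keeping one term of the sum shows that $I\le C<\infty$.

For the reverse inequality, let the coordinates of $x$ be at least 1 apart, and fix $0<\varepsilon<1$. For $|d|\ge1$ and $t>0$, the identity $\sigma(-z)=e^{-z}\sigma(z)$ gives
$$\frac{\sigma(td)}{\sigma(\varepsilon td)}\le(1+e^{-\varepsilon t})\,e^{-(1-\varepsilon)t(-d)_+}.$$
Hence the sequences of length at most $e^{\varepsilon t}$ contribute at most $e\cdot e^{-(1-\varepsilon)tC(x)}f(\varepsilon tx)$ to $f(tx)$. Bounding the contribution of longer sequences by Markov's inequality, we get
$$f(tx)\le e\cdot e^{-(1-\varepsilon)tC(x)}+e^{-r\varepsilon t}\sup_s\mathbb E_sN^r .$$
So $I(x)\ge\min\{(1-\varepsilon)C(x),\,r\varepsilon\}$. Let $r\to\infty$ and then $\varepsilon\to0$. By homogeneity, $I=C$ on the interior of every chamber.

Each $C_\tau$ is linear on a chamber, so $C$ is concave there. But $I$ is convex, so it is affine on the interior of the chamber. A finite convex function is continuous, and $I(0)=0$, so $I$ is linear on the whole chamber. The model is therefore tame.

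Now suppose instead that the model is log-supermodular. The argument is the standard one for Lovász extensions [16, 21]. Passing to the limit gives $I(x\vee\gamma\mathbf 1)+I(x\wedge\gamma\mathbf 1)\le I(x)$. The two vectors on the left add up to $x+\gamma\mathbf 1$, so subadditivity gives equality. Splitting $x$ in this way at each of its coordinate values proves tameness. ∎

**Definition 3.4** *A* split tree *$T$ is obtained by cutting the integer interval $[1,n]$ into two nonempty intervals and recursing until only singletons remain. A* node *is an interval $J=[i,j]$ that is cut. Its parts are $J^+=[i,c]$ and $J^-=[c+1,j]$, and $c$ is its* cut. *For any $i<j$, let $c_T(i,j)$ be the cut of the smallest node containing $i$ and $j$. The* mirror image *of $T$ is obtained by the map $a\mapsto n+1-a$.*

For $i\le c<j$, let $\pi_{i,j,c}$ be the ranking that puts item $j$ in position $c$, item $i$ in position $c+1$, and all other items in increasing order. Call a set $S$ of positions *light* if $\rho(S)=1$.

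**Theorem 3.1** *Every tame concave logistic model has a unique split tree $T$ such that, for all $i\le c<j$, we have $c=c_T(i,j)$ if and only if*
$$[i-1]\cup\{c+1\}\quad\text{and}\quad[j]\setminus\{c\}\quad\text{are both light.} \tag{3}$$
*Moreover, if $s_1>\dots>s_n$ and all gaps $s_l-s_{l+1}$ tend to infinity, at any relative speeds, then*
$$P_s\big[\pi=\pi_{i,j,c_T(i,j)}\ \big|\ j\prec i\big]\to1\qquad\text{for all }i<j. \tag{4}$$

In words, when a weak item overtakes a much stronger one, the two end up adjacent, at a place prescribed by the tree. Nothing else is reordered.

**Proof (of Theorem 3.1):** *Step 1: light sets.* If $x$ is strictly decreasing, then (1) and a union bound give $f(tx)\to1$. By tameness, $\rho$ vanishes on prefixes. For positions $a<b$, equation (1) gives $f(x)\le\sigma(x_a-x_b)$, so
$$R_{ab}(x):=f(x)\,e^{x_b-x_a}\le1 .$$
Consequently $I(x)\ge x_b-x_a$. A set that is not a prefix contains some $b$ and misses some $a<b$, so it has $\rho\ge1$.

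Tameness and subadditivity give
$$\rho(S\cup S')+\rho(S\cap S')=I(\mathbf 1_S+\mathbf 1_{S'})\le\rho(S)+\rho(S').$$
We obtain the following *closure rule*: the union or intersection of a light set with a prefix is light, unless it is a prefix.

*Step 2: a counting identity.* Let $\kappa_{ab}=\sup_xR_{ab}(x)\in(0,1]$. Fix items $i<j$. Call a ranking $\pi$ *admissible for $(i,j)$* if

- $\pi(j)<\pi(i)$,
- $\pi([l])$ is light for $i\le l<j$, and
- $\pi([l])=[l]$ for all other $l$.

We claim that
$$\sum_{\pi\text{ admissible for }(i,j)}\kappa_{\pi(j)\,\pi(i)}=1. \tag{5}$$

Let $s$ be strictly decreasing, with gaps $g_l=s_l-s_{l+1}$. Take any $\pi$ with $a=\pi(j)<b=\pi(i)$, and let $x=s\circ\pi^{-1}$. This vector lies in the chamber of the chain $\pi([l])$, and
$$I(x)=\sum_l g_l\,\rho(\pi([l])),\qquad x_b-x_a=\sum_{l=i}^{j-1}g_l .$$
For $i\le l<j$ the set $\pi([l])$ contains $b$ and misses $a$, so it has $\rho\ge1$. If $\pi$ is not admissible, then $I(x)>x_b-x_a$, and so $R_{ab}(tx)\to0$ as $t\to\infty$.

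If $\pi$ is admissible, then $I(z)=z_b-z_a$ throughout the chamber. For any fixed $y$, the vector $x-y$ lies in the chamber once all gaps are large. Then (2) gives $R_{ab}(x)\ge R_{ab}(y)$. Therefore
$$R_{ab}(x)\to\kappa_{ab}\qquad\text{as }\min_l g_l\to\infty. \tag{6}$$

Finally, (1) gives $e^{t(s_i-s_j)}P_{ts}[j\prec i]=\sigma(t(s_i-s_j))\to1$. The left side is the sum of the terms $R_{ab}(tx)$ over all $\pi$ with $\pi(j)<\pi(i)$. This proves (5).

*Step 3: adjacent positions use up the whole sum.* For the pair $(c,c+1)$, the only candidate for an admissible ranking is the transposition of these two items. By (5) it is admissible, and
$$\kappa_{c,c+1}=1,\qquad [c+1]\setminus\{c\}\text{ is light}\qquad(1\le c<n). \tag{7}$$

Next, $\pi_{i,j,c}$ maps $[l]$ to $[l-1]\cup\{c+1\}$ for $i\le l\le c$, and to $[l+1]\setminus\{c\}$ for $c\le l<j$. By the closure rule, $\pi_{i,j,c}$ is admissible for $(i,j)$ exactly when (3) holds. In that case it contributes 1 to (5), so no other ranking is admissible for $(i,j)$. In particular, at most one $c$ satisfies (3).

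*Step 4: some $c$ satisfies (3).* By (5) there is an admissible $\pi$ for $(i,j)$. Put $a=\pi(j)$ and $b=\pi(i)$, so that $i\le a<b\le j$. The sets
$$\pi([i])=[i-1]\cup\{b\},\qquad \pi([j-1])=[j]\setminus\{a\}$$
are light. If $b=a+1$, then (3) holds with $c=a$.

Suppose that $b\ge a+2$, and consider the sets
$$\big(\pi([l])\cup[a-1]\big)\cap[b],\qquad i\le l<j .$$
They contain $b$ and miss $a$, so the closure rule makes them light. They grow from $[a-1]\cup\{b\}$ to $[b]\setminus\{a\}$, by at most one element at a time. Remove repetitions and add the prefixes $[l]$ for $l<a$ and $l\ge b$. The result is the chain of a ranking $\pi'$ that is admissible for the pair of items $(a,b)$, with $\pi'(a)=b$ and $\pi'(b)=a$.

On the other hand, $[a-1]\cup\{b\}$ is light, and so is $[b]\setminus\{b-1\}$ by (7). By Step 3, $\pi_{a,b,b-1}$ is the only ranking admissible for $(a,b)$. It puts item $b$ in position $b-1\ne a$, so it differs from $\pi'$. This is a contradiction.

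*Step 5: the tree.* Let $c(i,j)$ be the unique solution of (3). By the closure rule, if $i\le i'\le c(i,j)<j'\le j$, then $c(i',j')=c(i,j)$. Cut $[1,n]$ at $c(1,n)$, and recursively cut each resulting interval $[i,j]$ at $c(i,j)$. The property just noted shows that this tree has $c_T(i,j)=c(i,j)$ for every pair. No other tree does.

For $\pi=\pi_{i,j,c}$ with $c=c(i,j)$, the conditional probability in (4) is $R_{c,c+1}(s\circ\pi^{-1})/\sigma(s_i-s_j)$. It tends to 1 by (6) and (7). ∎

**Corollary 3.1** *If a tame concave logistic model is symmetric, then its tree equals its mirror image. In particular $n$ is even and the root has cut $n/2$.*

**Proof** Let $S^*=\{n+1-a:a\in S\}$. Symmetry gives $\rho(S)=I(-\mathbf 1_{S^*})=\rho([n]\setminus S^*)$. The map $S\mapsto[n]\setminus S^*$ sends the two sets in (3) to $[n+1-i]\setminus\{n-c\}$ and $[n-j]\cup\{n+1-c\}$. Hence
$$c_T(n+1-j,\,n+1-i)=n-c_T(i,j).$$
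This is mirror symmetry, and $(i,j)=(1,n)$ gives $2c_T(1,n)=n$. ∎

**Corollary 3.2** *On the space of tame concave logistic models, with pointwise convergence of $f$, the tree is locally constant.*

**Proof** By (2), a non-prefix $S$ is light exactly when $f(x+t\mathbf 1_S)\ge e^{-t}f(x)$ for all $x$ and all $t\ge0$. This is a closed condition. A model has tree $T$ exactly when (3) holds at every node of $T$. The trees thus partition the space into finitely many closed sets, each of which is therefore also open. ∎

## 4 The Tree Models

Every split tree $T$ gives a model $\mathrm M_T$. Start at the root with all the items. At a node $J$ holding a set $W$ of $|J|$ items:

1. Choose $A\subset W$ of size $|J^+|$ with probability proportional to $\exp\big(\sum_{u\in A}s_u\big)$.
2. Send $A$ to $J^+$ and $W\setminus A$ to $J^-$.
3. Recurse independently on both parts, until every item has a position.

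If every $J^+$ is a singleton, this is Plackett-Luce. If every $J^-$ is a singleton, it is the bottom-up version. As in QuickSort, the items are split recursively. Here, however, the sizes of the parts are fixed in advance, so every split can be read off the output.

**Theorem 4.1** *For every split tree $T$, the model $\mathrm M_T$ is a concave, log-supermodular logistic model, and its tree in the sense of Theorem 3.1 is $T$. It is symmetric if $T$ equals its mirror image.*

**Proof (of Theorem 4.1):** Two items $u,v$ are separated at exactly one node. Condition on that node, on its set $W$, and on $A\setminus\{u,v\}$. The odds that $u$ rather than $v$ belongs to $A$ are then $e^{s_u}:e^{s_v}$. This proves (1), by the same decomposition that [2] uses for QuickSort.

Writing $x(A)=\sum_{a\in A}x_a$, the likelihood is
$$f(x)=\prod_{J}\frac{e^{x(J^+)}}{\sum_{A\subset J,\ |A|=|J^+|}e^{x(A)}}, \tag{8}$$
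where $J$ ranges over the nodes. It is positive and shift invariant. It is log-concave because log-sum-exp is convex.

For distinct $a,b\in J$, the mixed derivative of the logarithm of the factor at $J$ is minus the covariance of the events $a\in A$ and $b\in A$. With $k=|J^+|$, this covariance has the sign of $E_{k-2}E_k-E_{k-1}^2$. Here $E_l$ is the elementary symmetric polynomial of degree $l$ in the weights $e^{x_z}$, $z\in J\setminus\{a,b\}$, taken to be zero when $l$ is out of range. By Newton's inequalities the covariance is nonpositive. So $f$ is log-supermodular, and the model is tame.

From (8),
$$\rho(S)=\sum_J\Big(\min\{|J^+|,|S\cap J|\}-|S\cap J^+|\Big).$$
A node contributes zero if $S\cap J$ contains $J^+$ or is contained in it. Let $J_0=[i,j]$ be a node with cut $c$, and let $S$ be either set in (3). The node $J_0$ contributes 1. Its proper descendants contribute zero, because $S$ meets each of them in an initial segment. All other nodes contribute zero, because $S$ contains every position before $J_0$ and none after it. So (3) holds at every node of $T$, and $T$ is the tree of the model.

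Finally, choosing $A$ with weight $e^{s(A)}$ is the same as choosing $W\setminus A$ with weight $e^{-s(W\setminus A)}$. Reversing a draw from $\mathrm M_T$ at $s$ therefore gives a draw from the model of the mirror tree at $-s$. ∎

So all $\frac1n\binom{2n-2}{n-1}$ split trees occur. The definition of $\mathrm M_T$ uses the scores, but comparisons are enough to generate it.

**Theorem 4.2** *Every $\mathrm M_T$ is generated by a sorting procedure that uses $O\big(\sum_J|J|^2\big)$ expected comparisons, uniformly in $s$. The sum is over the nodes of $T$.*

**Proof (of Theorem 4.2):** It suffices to perform one split, choosing $k$ out of $m$ items with $1\le k<m$, at expected cost $O(m^2)$ and with uniformly bounded moments.

*Trials.* A *trial* $(v,\lambda)$, with pivot item $v$ and offset $\lambda\in\mathbb R$, produces one bit for each item $u$ by the two-coin method [12]. Compare $u$ with $v$, or toss a fair coin if $u=v$. Accept a win for $u$ with probability $\min(1,e^{-\lambda})$ and a loss with probability $\min(1,e^{\lambda})$. Repeat until an outcome is accepted, and record 1 for a win.

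The expected cost of a trial is at most $me^{|\lambda|}$. The bits are independent with means $\sigma(s_u-t)$, where $t=s_v+\lambda$. Let $X_t$ be their sum. Given $X_t=k$, the set of ones has exactly the required law, whatever $t$ is. It remains to make this event likely enough.

*Two estimates.* Let $\mu(t)=\mathbb EX_t$ and $V(t)=\operatorname{Var}X_t=-\mu'(t)$. Since $|V'|\le V$, the function $V$ changes by a factor of at most $e$ on a unit interval. Define $t_0$ by $\mu(t_0)=k+\frac12$, and put $V_0=V(t_0)$. An integer variable with a half-integer mean has variance at least $\frac14$, so $V_0\ge\frac14$.

The first estimate is
$$\Pr[X_t=k]\ge\frac1{100\sqrt{V_0}}\qquad\text{whenever }|t-t_0|\le\frac1{2\sqrt{V_0}}. \tag{9}$$
A sum of independent bits has a log-concave law, and its mode is within 1 of its mean [10]. So the mode of $X_{t_0}$ is $k$ or $k+1$. By Chebyshev's inequality the mode has probability at least $\frac34/(4\sqrt{V_0}+1)\ge1/(8\sqrt{V_0})$.

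If the mode is $k+1$, let $q=\Pr[X_{t_0}=k]/\Pr[X_{t_0}=k+1]$. Log-concavity gives $\frac12=\mathbb E(k+1-X_{t_0})\le\sum_{l\ge1}lq^l$, so $q>\frac14$. In both cases $\Pr[X_{t_0}=k]\ge1/(32\sqrt{V_0})$. The function $\log\Pr[X_t=k]$ has first derivative $\mu(t)-k$ and second derivative $-V(t)$. On the interval in (9) it therefore drops by at most $\frac12+\frac e8<1$, which proves (9).

For the second estimate, let $s^\circ$ be the $(k+1)$st largest score and put $\delta=|t_0-s^\circ|$. Then
$$V_0\le2me^{-\delta},\qquad\text{and hence}\qquad\delta\le\log(8m). \tag{10}$$
To see this, write $p_u=\sigma(s_u-t_0)$. If $t_0\ge s^\circ$, the sum of $p_u$ over the lowest $m-k$ items is at most $me^{-\delta}$, and the sum of $1-p_u$ over the others is smaller by $\frac12$. If $t_0<s^\circ$, the sum of $1-p_u$ over the highest $k+1$ items is at most $me^{-\delta}$, and the sum of $p_u$ over the others is smaller by $\frac12$. In each case the two sums together bound $V_0=\sum_up_u(1-p_u)$.

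*The procedure.* Let $\Lambda=\lceil\log(8m)\rceil+5$. Repeat the following round independently until it returns a set.

1. Run randomized QuickSort, deciding each pair by a majority of $\Theta(\log m)$ comparisons. Let $v$ be the item in position $k+1$.
2. For each integer $l$ with $|l|\le\Lambda$, average the sums of 120 trials $(v,l)$. Let $\hat l$ be the least $l$ whose average is at most $k+\frac12$, or $\Lambda$ if there is none.
3. Run up to $M=\lceil me^{-|\hat l|}\rceil$ fresh trials $(v,\lambda)$, each with $\lambda$ uniform on $[\hat l-4,\hat l+4]$. Return the set of ones of the first trial whose sum is $k$, if there is one.

A returned set has the required law, whatever happened in the first two steps.

QuickSort decides $O(m\log m)$ pairs in expectation on any tournament [4], so step 1 costs $O(m\log^2m)$. Step 2 costs $O(me^\Lambda)=O(m^2)$ in expectation. Step 3 costs at most $Mme^{|\hat l|+4}=O(m^2)$ in expectation. We now show that a round succeeds with probability bounded below by an absolute constant.

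In step 1, imagine the majorities for all pairs drawn in advance. By Hoeffding's inequality, with probability at least $\frac12$ every pair with score gap above 1 is decided correctly. QuickSort orders each pair directly or through one pivot. So on this event an item never precedes one whose score is higher by more than 2, an observation also made in [1]. It follows that $|s_v-s^\circ|\le2$. Assume this from now on. By (10), $|t_0-s_v|\le\Lambda-3$.

In step 2, put $D(t)=|\mu(t)-k-\frac12|$. At a grid point $t=s_v+l$, the average fails to be strictly on the same side of $k+\frac12$ as its mean with probability at most $V(t)/(120D(t)^2)$. Summing over the grid points $t\ge t_0+2$,
$$\sum_t\frac{V(t)}{D(t)^2}\le e\int_{t_0+1}^\infty\frac{D'(z)}{D(z)^2}\,dz\le\frac e{D(t_0+1)}\le\frac{e^2}{V_0}\le4e^2 .$$
The same bound holds for $t\le t_0-2$. Since $8e^2<60$, with probability at least $\frac12$ none of these points fails. In that case $|s_v+\hat l-t_0|\le3$.

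Assume this too. The interval in (9) then lies within the range of $s_v+\lambda$ in step 3, so each trial succeeds with probability at least $1/(800V_0)$. Also $\delta\ge|\hat l|-5$, so (10) gives $V_0\le2e^5M$. One of the $M$ trials therefore succeeds with probability bounded below by an absolute constant.

The expected total cost is thus $O(m^2)$. For the higher moments, note that the cost of a round is stochastically dominated by a sum of boundedly many geometric variables with parameter $e^{-\Lambda-4}$. The number of rounds has a geometric tail. Both bounds are uniform in $s$, so every moment of the total cost is uniformly bounded. ∎

## 5 The Price of Symmetry

The hidden tree limits the speed of every procedure, including those whose output is very different from $\mathrm M_T$.

**Theorem 5.1** *Suppose that a sorting procedure generates a concave logistic model, and let $T$ be the tree of the model. Then for every node $J$ of $T$,*
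$$\sup_s\mathbb E_sN\ge|J^+|\,|J^-| .$$

**Proof (of Theorem 5.1):** Let $J=[i,j]$ have cut $c$. Divide the items into $H=[i-1]$, $A=[i,c]$, $B=[c+1,j]$ and $K=[n]\setminus[j]$. Fix $L>0$. For $u\in A$ and $w\in B$, define two score vectors as follows.

| | $H$ | $A\setminus\{u\}$ | $u$ | $w$ | $B\setminus\{w\}$ | $K$ |
|---|---|---|---|---|---|---|
| $s$ | $10L$ | $5L$ | $5L$ | $0$ | $0$ | $-5L$ |
| $y$ | $8L$ | $5L$ | $3L$ | $2L$ | $0$ | $-3L$ |

The vector $s$ does not depend on $u$ and $w$. Let $F_{uw}$ be the event that the ranking lists the blocks in the order
$$H,\quad A\setminus\{u\},\quad w,\quad u,\quad B\setminus\{w\},\quad K,$$
with any order inside each block. These $|A||B|$ events are disjoint.

Under $y$, the pair $u,w$ has score gap $L$. Every other pair from different blocks has gap at least $2L$. If $w\prec u$ and none of those other pairs is inverted, then $F_{uw}$ occurs. By (1),
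$$P_y(F_{uw})\ge\sigma(-L)-\tbinom n2e^{-2L}\ge e^{-L}(1-n^2e^{-L}).$$

Now
$$s-y=2L\big(\mathbf 1_{H\cup\{u\}}+\mathbf 1_{(H\cup A\cup B)\setminus\{w\}}-\mathbf 1\big).$$
In any ranking in $F_{uw}$, the two sets of items on the right occupy the positions $[i-1]\cup\{c+1\}$ and $[j]\setminus\{c\}$. Both are light by Theorem 3.1. Applying (2) to each ranking in $F_{uw}$ gives
$$P_s(F_{uw})\ge e^{-4L}P_y(F_{uw})\ge e^{-5L}(1-n^2e^{-L}). \tag{11}$$

Call a comparison an *upset* if its winner has a strictly lower score under $s$. Almost surely, a run without upsets does not end in $F_{uw}$. Indeed, the probability of a given upset-free sequence of outcomes, followed by a given output, is nondecreasing in $t$ under the scores $ts$. But $P_{ts}(F_{uw})\le\sigma(-5Lt)\to0$.

Under $s$, each comparison is an upset with conditional probability at most $e^{-5L}$. Therefore
$$\sum_{u\in A,\,w\in B}P_s(F_{uw})\le\Pr_s[\text{some upset occurs}]\le e^{-5L}\,\mathbb E_sN .$$
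Together with (11), this gives $\mathbb E_sN\ge|A||B|(1-n^2e^{-L})$. Let $L\to\infty$. ∎

Taking $L=3\log n$ shows that scores in a range of width $O(\log n)$ already force a fraction $1-1/n$ of the bound. The theorem also restricts asymmetric models. If a concave logistic model is generated with $O(n\log n)$ expected comparisons, then its root cut lies within $O(\log n)$ of one end of the list. In this sense it must favor winners or losers, as Plackett-Luce does.

We can now state the main result.

**Theorem 5.2** *Let $n\ge2$.*

1. *A symmetric concave logistic model on $n$ items can be generated by a sorting procedure (Definition 3.2) if and only if $n$ is even.*
2. *For even $n$, every sorting procedure generating such a model has $\sup_s\mathbb E_sN\ge n^2/4$, and there is one with $\sup_s\mathbb E_sN=O(n^2)$.*
3. *A symmetric, concave, log-supermodular logistic model on $n$ items exists if and only if $n$ is even.*

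**Proof (of Theorem 5.2):** All the models in question are tame by Lemma 3.1. By Corollary 3.1, $n$ is even and the root has cut $n/2$. Theorem 5.1 then gives the bound $n^2/4$.

Conversely, let $n$ be even. Cut $[1,n]$ in half, split the first half recursively as evenly as possible, and give the second half the mirror image of that tree. By Theorem 4.1, the resulting model $\mathrm M_T$ is symmetric, concave and log-supermodular. At depth $d$ there are at most $2^d$ nodes, each of size at most $\lceil n/2^d\rceil$. So $\sum_J|J|^2=O(n^2)$, and Theorem 4.2 completes the proof. ∎

## 6 Comparison of Models

For odd $n\ge3$, Theorem 5.2 says that no sorting procedure has all four properties in the following table. Any three can be achieved, for every $n$.

| Model | Label-invariant | Satisfies (1) | Symmetric | Concave |
|---|---|---|---|---|
| QuickSort [2] | yes | yes | yes | no |
| Plackett-Luce | yes | yes | no | yes |
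| Mallows-Bradley-Terry [18] | yes | no | yes | yes |
| QuickSort pivoting on the least label | no | yes | yes | yes |

Plackett-Luce is generated by a sorting procedure by Theorem 4.2. The third model repeats a round robin until it is transitive, and its probabilities are proportional to $\exp\sum_u(n-\pi(u))s_u$. In the fourth, the output determines every pivot, so the likelihood is a product of logistic factors. The proof of (1) in [2] applies to it unchanged.

Theorem 3.1 also shows directly that QuickSort is not concave for any $n\ge3$. Let the scores be widely separated, and condition on item $n$ preceding item 1. Choosing 1 as the first pivot leads to $\pi_{1,n,1}$, and choosing $n$ leads to $\pi_{1,n,n-1}$. Each has conditional probability at least $1/n-o(1)$, which is incompatible with (4). Nor can one move gradually from Plackett-Luce to its mirror image. For $n\ge3$ their trees differ, so by Corollary 3.2 no continuous path of tame concave logistic models joins them.

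Some assumption such as tameness is needed for the parity law, as the following example shows.

**Proposition 6.1** *There is a symmetric concave logistic model on three items.*

**Proof** Let $\xi$ have density proportional to $e^{-|x_1|-|x_2|-|x_3|}$ on the plane $x_1+x_2+x_3=0$. The density of $\xi_1-\xi_2$ at $t$ is proportional to
$$\int e^{-\max(|t|,|z|)-|z|}\,dz=2e^{-|t|}-e^{-2|t|},$$
so its characteristic function is $(1+\omega^2)^{-1}(1+\omega^2/4)^{-1}$.

Let $\mathcal D$ consist of the integers $4^ab$ with $a\ge0$ and $b$ odd and positive. The pairs $\{d,2d\}$, $d\in\mathcal D$, partition the positive integers. Take independent copies $\xi^{(d)}$ of $\xi$ and put $\eta=\sum_{d\in\mathcal D}\xi^{(d)}/d$, which converges in $L^2$. Then $\eta_1-\eta_2$ has characteristic function
$$\prod_{k\ge1}(1+\omega^2/k^2)^{-1}=\frac{\pi\omega}{\sinh\pi\omega},$$
so it is standard logistic.

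The law of $\eta$ has full support on the plane, and it is invariant under negation and under permutations of the coordinates. It is log-concave, because convolutions and weak limits preserve log-concavity. Sorting $s+\eta$ in decreasing order thus gives a symmetric logistic model. Each ranking corresponds to a convex cone, so the model is concave by Prékopa's theorem [23]. ∎

By Theorem 5.2, this model is not log-supermodular, and no sorting procedure generates it. We do not know whether such models exist for odd $n\ge5$.

One property of QuickSort is not shared by our symmetric models. Ailon [2] proves that its most likely ranking is the one sorted by score. This can fail for $\mathrm M_T$ whenever $T$ is mirror-symmetric and $n=2k\ge6$. Let $\theta_1,\theta_2,\dots$ be the ratios $|J^+|/|J|$ at the non-root nodes containing position $k$. Then $\prod_l(1-\theta_l)=1/k$, so (8) gives
$$\partial_k\log f(0)=\tfrac12-\sum_l\theta_l\le\tfrac1k-\tfrac12<0 .$$
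By symmetry $\partial_{k+1}\log f(0)>0$. For nearly equal but distinct scores, exchanging the two middle items of the sorted ranking therefore raises its probability. The impossibility for odd $n$ and the quadratic lower bound do not use the mode property. Whether another symmetric concave logistic model has it for large even $n$ remains open.

## Footnotes

[^1]: For smooth shift-invariant $f$, log-supermodularity says that the Hessian of $-\log f$ is a weighted graph Laplacian, as it is for a set of independent pairwise comparisons. The likelihood of every Thurstonian model with i.i.d. log-concave noise is log-supermodular, because marginalization preserves this property [15].
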